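# Limit Law and Moderate Deviation of Stochastic Gradient Langevin Dynamics in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein-1 distance between the Gibbs measure and the empirical measure of $m$ stationary iterates of stochastic gradient Langevin dynamics (SGLD) with step size $\eta$. The dimension $d$ and the temperature are fixed. The stochastic gradient is Lipschitz, dissipative and sub-Gaussian at the origin, and no convexity is assumed. As $\eta\to0$ and $m\eta\to\infty$, we find the exact order of the expected distance in every dimension. Apart from one logarithmic regime in dimension four, we also find its limit law and the logarithmic asymptotics of its upper moderate deviations. Both come from one variational formula that couples the Gaussian fluctuation, the discretization bias and a random matching cost. For $d\ge4$ and an explicit window of step sizes, the run can be coupled with $m$ exact independent samples at expected distance $o(m^{-1/d})$, and its error has the same leading constant as theirs.

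## 1. Introduction

Let $\psi(\omega,\zeta)$ be a possibly nonconvex loss with parameter $\omega\in\mathbb R^d$ and random input $\zeta$, and let $P(\omega)=\mathbb E\psi(\omega,\zeta)$. The SGLD algorithm of Welling and Teh [32] explores $P$ by the recursion
$$\omega_k=\omega_{k-1}-\eta\nabla\psi(\omega_{k-1},\zeta_k)+\sqrt{\eta\delta}\,\xi_k. \tag{1.1}$$
Here $\eta$ is the step size and $\delta$ the temperature. The $\zeta_k$ are copies of $\zeta$, the $\xi_k$ are standard normal vectors, and all are independent. The recursion discretizes the diffusion
$$dX_t=-\nabla P(X_t)\,dt+\sqrt\delta\,dB_t, \tag{1.2}$$
whose invariant law $\pi\propto e^{-2P/\delta}$ concentrates near the global minimizers for small $\delta$ [27]. A run of $m$ steps covers the time $T=m\eta$ and returns the empirical measure
$$\Pi_\eta=\frac1m\sum_{k=0}^{m-1}\delta_{\omega_k}.$$

For one test function $h$, the average $\Pi_\eta(h)$ has fluctuation of order $T^{-1/2}$ and bias of order $\eta$, which leads to the rate $m^{-1/3}$ [29, 30]. Extending [14, 22], Dai, Fan and Lu [9] proved a self-normalized Cramér-type moderate deviation for $\Pi_\eta(h)$ when $h$ is Lipschitz and $m=o(\eta^{-2})$. They also bounded the Wasserstein-1 distance between the invariant measures of SGLD and of an approximating diffusion. The first result concerns the random output but only one $h$. The second covers all Lipschitz $h$ but not the random output. This leaves open the accuracy of $\Pi_\eta$ as a measure, that is, the behaviour of
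$$W=W_1(\Pi_\eta,\pi)=\sup_{h\in\mathrm{Lip}_1}\{\Pi_\eta(h)-\pi(h)\}.$$

For independent samples this is the random matching problem [2]. In dimension $d\ge3$ the cost has order $m^{-1/d}$. Its constant is studied in [5, 13, 17], and the constants for different boundary conditions were recently shown to agree [21]. Bounds for Markov chains that use only the mixing time [7, 15] replace $m$ by $T$. Together with the bias they give at best $m^{-1/(d+1)}$ for $d\ge3$. For diffusions in continuous time, rates are known [8, 20, 31], as is a Donsker theorem on the torus for $d\le3$ [12]. Mariani and Trevisan [23] bounded the high-dimensional constant for Brownian motion by means of Brownian interlacements. None of these results describes how the step size interacts with the matching cost.

In this paper we determine that interaction, for fixed $d$ and $\delta$ and under the Lipschitz, dissipativity and sub-Gaussian conditions of Section 2. We find the order of $\mathbb EW$ for all small $\eta$ and large $T$. Outside a logarithmic regime in $d=4$, we prove that
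$$W\approx\sup_{h\in\mathrm{Lip}_1}\big\{T^{-1/2}\,\mathbb G(h)+\eta\,\mathcal B(h)+\varepsilon\,\mathcal S_\tau(h)\big\}, \tag{1.3}$$
both in law and for logarithmic upper tail probabilities. Here $\mathbb G$ is the Gaussian fluctuation, which contributes to the limit law only for $d\le3$, and $\mathcal B$ is the bias. The length $\varepsilon$ is the size of the gaps in the point cloud. The concave functional $\mathcal S_\tau$ measures how much a test function can gain by oscillating around $h$ at that scale. Two consequences seem unexpected.

- For $d=3$ and the optimal step size $\eta\asymp m^{-1/3}$, all three terms survive in the limit.
- For $d\ge5$ and $m^{-2/d}\ll\eta\ll m^{-1/d}$, SGLD is as accurate as $m$ exact independent samples, constant included. This holds although the run spans only $m\eta$ correlation times. The same is true for $d=4$ with a logarithm at the lower end of the window.

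The proof splits $\Pi_\eta$ according to spatial scale. Large scales are Gaussian, and intermediate scales are negligible by a heat kernel bound that is uniform in $\eta$. At scale $\varepsilon$ the cloud converges to a family of random measures that interpolates between Brownian interlacements and the Poisson process. We treat this scale by stochastic homogenization, with the cell problems of [10] and the two-scale limits of [34]. A concentration inequality then joins the scales.

Section 2 states the results. Section 3 collects the auxiliary lemmas, from which Section 4 derives the theorems. The lemmas are proved in Sections 5 and 6 and in the appendices.

We end with notation. Measures are identified with their densities, and $|\lambda|$ is the total variation measure of $\lambda$. The set $\mathcal H$ of 1-Lipschitz functions vanishing at $0$ is compact under locally uniform convergence, and $\|\lambda\|_*=\sup_{\mathcal H}|\lambda(h)|$. We put $V_q(x)=1+|x|^q$ and $n=\lceil1/\eta\rceil$, and $Q$ denotes the transition kernel of (1.1). Constants $C,c>0$ depend only on $d$, $\delta$ and the loss, unless indicated otherwise. We always take $\eta$ small and $T$ large, and limits are along sequences with $\eta\to0$ and $T\to\infty$.

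## 2. Diffusion limit and main results

**Assumption 2.1.** There are $L,K_1>0$ and $K_2\ge0$ such that, for all $x,x',z$,
$$|\nabla\psi(x,z)-\nabla\psi(x',z)|\le L|x-x'|,$$
$$\langle x-x',\nabla\psi(x,z)-\nabla\psi(x',z)\rangle\ge K_1|x-x'|^2-K_2.$$

**Assumption 2.2.** $\mathbb E\exp\{K_3|\nabla\psi(0,\zeta)|^2\}<\infty$ for some $K_3>0$.

These are the conditions of [9], except that the second is needed only at the origin. By Lemma 3.1, the chain has a unique invariant law $\pi_\eta$. Define
$$\rho=\begin{cases}\eta+T^{-1/2},&d\le3,\\ \eta+m^{-1/4}+(T^{-1}\ln T)^{1/2},&d=4,\\ \eta+m^{-1/d}+T^{-1/(d-2)},&d\ge5.\end{cases}$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold and $\omega_0\sim\pi_\eta$. There are $\eta_0,T_0>0$ such that, for $\eta\le\eta_0$ and $T\ge T_0$,*
$$c\rho\le\mathbb EW\le C\rho.$$

We now define the terms of (1.3). Let $\mathcal L=-\langle\nabla P,\nabla\rangle+\frac\delta2\Delta$. For Lipschitz $h$, Stein's equation $\mathcal Lf=h-\pi(h)$ has the solution
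$$f_h(x)=-\int_0^\infty\big(\mathbb E_xh(X_t)-\pi(h)\big)\,dt.$$
With $\Sigma(x)$ the covariance matrix of $\nabla\psi(x,\zeta)$, put
$$\mathcal Y(h)=\delta\,\pi(|\nabla f_h|^2),\qquad \mathcal B(h)=-\tfrac12\,\pi\big(\langle\Sigma+\tfrac\delta2\nabla^2P,\nabla^2f_h\rangle_{\rm HS}\big).$$
Let $\mathbb G$ be the centred Gaussian process on $\mathcal H$ with covariance $\delta\,\pi(\langle\nabla f_h,\nabla f_{h'}\rangle)$.

For the third term let $d\ge3$. Given $\tau\in(0,\infty)$, set $a=\tau\wedge1$. For nonnegative $f\in C_c(\mathbb R^d)$ define
$$\Lambda_\tau(f)=\int\frac{1-e^{-af(z)}}a\;\mathbb E\exp\Big\{-a\sum_{k\ge1}f(z+B_{k\tau})\Big\}\,dz,$$
$$\Lambda_0(f)=\int f(z)\,\mathbb E\exp\Big\{-\int_0^\infty f(z+B_t)\,dt\Big\}\,dz,\qquad\Lambda_\infty(f)=\int(1-e^{-f}).$$
For $u>0$, let $\mathbf P_{\tau,u}$ be the law of the random measure $\mu$ with
$$\mathbf E_{\tau,u}e^{-\mu(f)}=e^{-u\Lambda_\tau(f)}.$$
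It is the Poisson process for $\tau=\infty$, and the occupation measure of Brownian interlacements [28] for $\tau=0$. In between, the trajectories are Gaussian random walks with step variance $\tau$.

For $|p|\le1$ and $\ell\ge1$, let $\mathcal W_\ell(p)$ be the set of Lipschitz functions $w$ that vanish outside $(0,\ell)^d$ and satisfy $|p+\nabla w|\le1$. Put
$$F_\ell(\mu,u,p)=\max_{w\in\mathcal W_\ell(p)}\Big\{\mu(w)-u\int w\Big\},\qquad\sigma^\ell_{\tau,u}(p)=\ell^{-d}\,\mathbf E_{\tau,u}F_\ell(\mu,u,p).$$
Suppose that
$$d\ge5,\qquad\text{or}\qquad d\in\{3,4\}\text{ and }\tau=\infty. \tag{2.1}$$
Then $\sigma_{\tau,u}=\lim_{\ell\to\infty}\sigma^\ell_{\tau,u}$ exists and is finite by Lemma 3.7, and we define
$$\mathcal S_\tau(h)=\int\sigma_{\tau,\pi(x)}(\nabla h(x))\,dx.$$
The number $\beta_d=\sigma_{\infty,1}(0)$ is the cost per unit volume of transporting a unit Poisson process to Lebesgue measure when mass may enter and leave through the boundary.

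Finally, let
$$\varepsilon=m^{-1/d}\vee(\delta T)^{-1/(d-2)}\quad(d\ge3),\qquad\varepsilon=m^{-1/2}\quad(d\le2).$$
We call a positive sequence $y\to0$ an *admissible scale* if $\rho=O(y)$, if in addition $T^{-1}\ln T=o(y^2)$ when $d=4$, and if
$$T^{-1/2}/y\to\alpha,\qquad\eta/y\to b,\qquad\varepsilon/y\to s,\qquad\eta\delta/\varepsilon^2\to\tau\in[0,\infty].$$
These limits always exist along subsequences. Since $m^{-1/3}\le\eta\vee T^{-1/2}$, the numbers $\alpha,b,s$ are finite. It follows from the definitions that $\alpha>0$ forces $d\le3$ and that $s>0$ forces (2.1). Terms with a zero coefficient are omitted, and we write
$$\mathcal E=b\,\mathcal B+s\,\mathcal S_\tau.$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold and $\omega_0\sim\pi_\eta$. If $d\le3$, then $\mathbb G$ has a continuous version on $\mathcal H$. In every dimension and for every admissible scale,*
$$\frac Wy\longrightarrow\sup_{h\in\mathcal H}\big\{\alpha\,\mathbb G(h)+b\,\mathcal B(h)+s\,\mathcal S_\tau(h)\big\}$$
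*in distribution, and the expectations converge.*

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold and $\omega_0\sim\pi_\eta$. Let $y$ be an admissible scale with $Ty^2\to\infty$. Then, for every $x>\sup_{\mathcal H}\mathcal E$,*
$$\lim\frac1{Ty^2}\ln\mathbb P(W>xy)=-\inf_{h\in\mathcal H}\frac{\big(x-b\,\mathcal B(h)-s\,\mathcal S_\tau(h)\big)^2}{2\,\mathcal Y(h)},$$
*where the ratio is $+\infty$ if $\mathcal Y(h)=0$.*

For $d\ge5$ one may take $y=\rho$ along subsequences. Theorem 2.5 then covers deviations of the same size as the mean.

**Theorem 2.6.** *Let Assumptions 2.1 and 2.2 hold, $\omega_0\sim\pi_\eta$ and $d\ge4$. Suppose that $\eta m^{1/d}\to0$, and that*
$$\eta m^{2/d}\to\infty\ \text{ if }d\ge5,\qquad\eta m^{1/2}/\ln m\to\infty\ \text{ if }d=4.$$
*Then the run can be coupled with independent samples $Y_1,\dots,Y_m$ from $\pi$, with empirical measure $\hat\pi_m$, so that*
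$$\mathbb E\,\#\{j:Y_j\notin\{\omega_0,\dots,\omega_{m-1}\}\}=o(m),\qquad\mathbb EW_1(\Pi_\eta,\hat\pi_m)=o(m^{-1/d}).$$
*Both $m^{1/d}W_1(\Pi_\eta,\pi)$ and $m^{1/d}W_1(\hat\pi_m,\pi)$ converge in $L^1$ to $\beta_d\int\pi^{1-1/d}$.*

**Remark 2.7.** Since $\pi$ is bounded, no measure with $m$ atoms is closer to it than $cm^{-1/d}$. By Theorem 2.3, SGLD never attains this order for $d\le2$. For $d\ge5$ it does so exactly when $m^{-2/d}\lesssim\eta\lesssim m^{-1/d}$, and for $d=3$ exactly when $\eta\asymp m^{-1/3}$. If $d=3$ and $\eta=bm^{-1/3}$, Theorem 2.4 reads
$$m^{1/3}W\longrightarrow\sup_{h\in\mathcal H}\Big\{b^{-1/2}\,\mathbb G(h)+b\,\mathcal B(h)+\int\pi^{2/3}\,\sigma_{\infty,1}(\nabla h)\Big\}.$$
The function $\sigma_{\infty,1}$ is largest at $0$ and vanishes on the unit sphere. Thus the slope that $h$ spends on the first two terms is no longer available for the third.

**Remark 2.8.** Theorems 2.3, 2.4 and 2.6 also hold for any fixed initial law with a finite mean. Indeed, Lemma 3.1(ii) and the maximal coupling recalled in Section 6 show that this changes $\Pi_\eta$ by $O(1/T)=o(\rho)$, in expected $W_1$ and in expected total variation.

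For $d=4$ and $\rho\asymp(T^{-1}\ln T)^{1/2}$ we obtain the order of $\mathbb EW$ but not its constant. That constant is the analogue of the planar matching constant found in [4]. Unlike [9], we estimate tail probabilities only on the logarithmic scale, and we do not track the dependence on $\delta$.

## 3. Auxiliary lemmas for the proof

From now on Assumptions 2.1 and 2.2 hold, $\omega_0\sim\pi_\eta$, and $\nu=\Pi_\eta-\pi_\eta$. We first record estimates on the chain. We then split $\nu$ into a large-scale part, a local part and a remainder.

**Lemma 3.1.** *For small $\eta$, the chain has a unique invariant law $\pi_\eta$, and the following hold.*

*(i) For some $\gamma>0$, the function $U=e^{\gamma|x|^2}$ satisfies $Q^nU\le CU^{1-c}$ and $\pi_\eta(U)\le C$.*

*(ii) For $q=1,2$, $|Q^k(x,\cdot)-\pi_\eta|(V_q)\le CV_q(x)e^{-ck\eta}$. The same bound holds for (1.2) and $\pi$, with $t$ in place of $k\eta$.*

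*(iii) For $k\ge1$, the density of $Q^k(x,\cdot)$ is at most $C(k\eta\wedge1)^{-d/2}$. In particular, $\pi_\eta\le C$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *We have $\|\nabla\pi_\eta\|_1\le C$, $\|\pi_\eta-\pi\|_1\to0$ and $\|\eta^{-1}(\pi_\eta-\pi)-\mathcal B\|_*\to0$. The functional $\mathcal B$ is continuous on $\mathcal H$ and is not zero.*

*Proof.* See Appendix B. The coefficient $\mathcal B$ was identified in [33] for $C^7$ potentials that are strongly convex outside a ball. We need it under the present assumptions. ∎

**Lemma 3.3.** *For bounded measurable $g$, the function $z\mapsto\ln\mathbb Ee^{zT\nu(g)}$ is analytic and bounded by $CT$ on the complex disc $|z|\le c/\|g\|_\infty$. For bounded Lipschitz $h$, $T\,\mathbb E\nu(h)^2\to\mathcal Y(h)$.*

*Proof.* See Appendix A. ∎

Set
$$v(r)^2=m^{-1}r^{-d}+T^{-1}r^{2-(d\vee3)}.$$

**Lemma 3.4.** *Let $0<r\le1$. If $f,g$ are bounded, $\|f\|_1,\|g\|_1\le1$ and $\|g\|_\infty\le r^{-d}$, then*
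$$|\mathbb E\,\nu(f)\nu(g)|\le C\,v(r)^2\,\pi_\eta\big((|f|+|g|)V_1\big).$$

*Proof.* See Section 6. ∎

We turn to the decomposition. Fix a smooth radial probability density $\varphi$ supported in the unit ball, and put $\Psi(z)=z\varphi(z)$. Write $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $\Psi_r=r^{-d}\Psi(\cdot/r)$. Since $\partial_r\varphi_r=-\operatorname{div}\Psi_r$,
$$(\lambda*\varphi_{r_1}-\lambda*\varphi_{r_2})(h)=\int\langle\nabla h,\Gamma_{r_1,r_2}*\lambda\rangle,\qquad\Gamma_{r_1,r_2}=-\int_{r_1}^{r_2}\Psi_r\,dr. \tag{3.1}$$
We also have
$$\|\lambda-\lambda*\varphi_r\|_*\le r\,|\lambda|(\mathbb R^d). \tag{3.2}$$

The cloud seen from $x$ at scale $\varepsilon$ is
$$\mu^x=\frac1{m\varepsilon^d}\sum_{k=0}^{m-1}\delta_{(\omega_k-x)/\varepsilon}.$$
For $K\ge1$, put $J_K(\mu)=(\Gamma_{1/K,K}*\mu)(0)$. Then $(\Gamma_{\varepsilon/K,K\varepsilon}*\Pi_\eta)(x)=\varepsilon J_K(\mu^x)$. For $R\ge1$, (3.1) therefore gives
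$$\nu=\mathcal G_R+\mathcal J_K+\mathcal R_{K,R}, \tag{3.3}$$
where
$$\mathcal G_R=\nu*\varphi_{1/R},\qquad\mathcal J_K(h)=\varepsilon\int\langle\nabla h(x),J_K(\mu^x)\rangle\,dx,$$
$$\mathcal R_{K,R}=(\nu-\nu*\varphi_{\varepsilon/K})+(\nu*\varphi_{K\varepsilon}-\nu*\varphi_{1/R})-(\pi_\eta*\varphi_{\varepsilon/K}-\pi_\eta*\varphi_{K\varepsilon}).$$
Note that $\mathcal J_1=0$. We localize the test function by means of
$$\mathcal D_R=\{g\in2\mathcal H:|g(x)|\le1/R\text{ for }|x|\le R\},\qquad H(h_0,R)=\{h\in\mathcal H:h-h_0\in\mathcal D_R\}.$$
Every $g\in\mathcal D_R$ satisfies $|g|\le e_R:=2\min(V_1,V_2/R)$.

**Lemma 3.5.** *(i) $\mathbb E\|\nu\|_*\le C\rho$. If $d\ge4$ and $K\varepsilon\le1$, then*
$$\mathbb E\|\nu*\varphi_{K\varepsilon}\|_*\le C\big(\varepsilon K^{-1/2}+(T^{-1}\ln T)^{1/2}\big),$$
*and the last bound also holds with $\hat\pi_m-\pi$ in place of $\nu$.*

*(ii) For an admissible scale and fixed $K\ge1$ and $R'\ge R\ge1$,*
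$$\limsup y^{-1}\mathbb E\|\mathcal R_{K,R}\|_*\le C(sK^{-1/2}+R^{-1/2}),\qquad\limsup y^{-1}\mathbb E\sup_{\mathcal D_R}|\mathcal G_{R'}|\le CR^{-1/2}.$$

*(iii) If $d\ge3$ and $K\varepsilon\le1$, then $\int V_q(x)\,\mathbb E|J_K(\mu^x)|^2dx\le C_{q,K}$ for every $q$.*

*Proof.* See Section 6. ∎

**Lemma 3.6.** *For each $\kappa\in(0,1)$ there is $R_\kappa$ with the following property. Let $R\ge R_\kappa$, let $(g_\iota)$ be continuous functions with $|g_\iota|\le e_R$, and let $(c_\iota)$ be a bounded family of numbers. Then $Z=\sup_\iota\{\nu(g_\iota)+c_\iota\}$ satisfies*
$$\mathbb Ee^{\lambda T(Z-\mathbb EZ)}\le Ce^{\kappa\lambda^2T},\qquad|\lambda|\le c,$$
*where $C$ and $c$ do not depend on $\kappa$.*

*Proof.* See Section 6. ∎

The next lemma is the main step.

**Lemma 3.7.** *(i) Under (2.1), $\sigma^\ell_{\tau,u}$ converges to $\sigma_{\tau,u}=\sup_\ell\sigma^\ell_{\tau,u}$. This function is concave and even, is positive at $0$ and vanishes on the unit sphere. Moreover,*
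$$0\le\sigma_{\tau,u}\le C(u+\sqrt u),\qquad\sigma_{\infty,u}=u^{1-1/d}\sigma_{\infty,1}.$$

*(ii) For an admissible scale and every set $H=H(h_0,R)$ with $h_0\in\mathcal H$,*
$$\limsup\Big|y^{-1}\,\mathbb E\sup_{h\in H}(\Pi_\eta-\pi)(h)-\sup_H\mathcal E\Big|\le CR^{-1/2}.$$

*Proof.* See Section 5. ∎

**Lemma 3.8.** *If $d=4$ and $\eta\le T^{-1/3}$, then $\mathbb E\|\nu\|_*\ge c(T^{-1}\ln T)^{1/2}$.*

*Proof.* See Section 6. ∎

## 4. Proof of main results

We begin with Theorem 2.4, which also supplies most of the lower bound in Theorem 2.3.

*Proof of Theorem 2.4.* By Lemma 3.3 and Cauchy's estimates, for bounded Lipschitz $h$ and small $z$,
$$\ln\mathbb Ee^{zT\nu(h)}=\tfrac12Tz^2\big(\mathcal Y(h)+o(1)\big)+O(T|z|^3). \tag{4.1}$$
Hence $\sqrt T\nu$ converges in law to $\mathbb G$ on every finite family of bounded elements of $\mathcal H$, with bounded second moments.

Let $d\le3$, and consider the particular sequence $\eta=m^{-1/2}$, $y=T^{-1/2}$, for which $s=0$. Lemma 3.5(ii) and (3.3) with $K=1$ give
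$$\limsup\sqrt T\,\mathbb E\sup_{\mathcal D_R}|\nu|\le CR^{-1/2}.$$
Take a countable dense set of bounded functions in $\mathcal H$. By Fatou's lemma and monotone convergence, on this set
$$\mathbb E\sup_{h-h'\in\mathcal D_R}|\mathbb G(h)-\mathbb G(h')|\le CR^{-1/2}. \tag{4.2}$$
So $\mathbb G$ is almost surely uniformly continuous there. In every dimension, Lemma 3.1(ii) gives, for the stationary diffusion,
$$\mathcal Y(g)=2\int_0^\infty\operatorname{cov}\big(g(X_0),g(X_t)\big)\,dt\le CR^{-2},\qquad g\in\mathcal D_R. \tag{4.3}$$
The continuous extension is therefore a version of $\mathbb G$, and it satisfies (4.2).

Now let $d$ and the admissible scale be arbitrary. Fix $R$, and cover $\mathcal H$ by sets $H_i=H(h_i,R)$, $1\le i\le N$, with bounded centres $h_i$. Put $\mathcal E_i=\sup_{H_i}\mathcal E$. Then
$$W=\max_i\{\nu(h_i)+Z_i\},\qquad Z_i=\sup_{h\in H_i}\{\nu(h-h_i)+(\pi_\eta-\pi)(h)\}. \tag{4.4}$$
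Since $\mathbb E\nu(h_i)=0$, Lemma 3.7(ii) yields
$$\limsup|y^{-1}\mathbb EZ_i-\mathcal E_i|\le CR^{-1/2}. \tag{4.5}$$

The number $N$ grows with $R$, so we use a second, finer scale to control the fluctuations of the $Z_i$. Given $\kappa$, let $R'=R\vee R_\kappa$. Define $Z_i'$ like $Z_i$, with $\nu-\mathcal G_{R'}$ in place of $\nu$. For $g\in\mathcal D_R$,
$$(\nu-\mathcal G_{R'})(g)=\nu(g-g*\varphi_{1/R'}),\qquad|g-g*\varphi_{1/R'}|\le2/R'\le e_{R'}.$$
Lemma 3.6 with $\lambda=\pm(\kappa T)^{-1/2}$ gives $\mathbb E|Z_i'-\mathbb EZ_i'|\le C\sqrt{\kappa/T}$ for large $T$. Therefore
$$\mathbb E\max_i|Z_i-\mathbb EZ_i|\le CN\sqrt{\kappa/T}+2\,\mathbb E\sup_{\mathcal D_R}|\mathcal G_{R'}|.$$
Apply Lemma 3.5(ii), and then let $\kappa\to0$ with $R$ fixed. Together with (4.4) and (4.5), this gives
$$\limsup\mathbb E\Big|\frac Wy-\max_i\Big\{\frac{\nu(h_i)}y+\mathcal E_i\Big\}\Big|\le CR^{-1/2}.$$
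The maximum converges to $\max_i\{\alpha\mathbb G(h_i)+\mathcal E_i\}$ in law, with convergence of means. If $\alpha=0$, this limit equals $\sup_{\mathcal H}\mathcal E$. If $\alpha>0$, then $d\le3$, and by (4.2) the limit is within $C\alpha R^{-1/2}$ of $\sup_{\mathcal H}(\alpha\mathbb G+\mathcal E)$ in $L^1$. Letting $R\to\infty$ completes the proof. ∎

*Proof of Theorem 2.5.* Denote the infimum by $I(x)$, and keep the cover above. By (4.1) and the Gärtner–Ellis theorem, for $x>\sup\mathcal E$,
$$\frac1{Ty^2}\ln\mathbb P\Big(\max_i\Big\{\frac{\nu(h_i)}y+\mathcal E_i\Big\}>x\Big)\longrightarrow-I_R(x),\qquad I_R(x)=\min_i\frac{(x-\mathcal E_i)^2}{2\mathcal Y(h_i)}.$$
We have
$$(2I(x))^{-1/2}=\sup_{h\in\mathcal H}\frac{\mathcal Y(h)^{1/2}}{x-\mathcal E(h)}.$$
Thus $I$ is finite and continuous on $(\sup\mathcal E,\infty)$. Since $\mathcal Y^{1/2}$ is a seminorm, (4.3) shows that $I_R\to I$ there as $R\to\infty$.

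Fix $t>0$ with $x-2t>\sup\mathcal E$. Choose $\kappa$ so that $t^2/(4\kappa)>I(x+2t)+1$. Take $R\ge R_\kappa$ so large that the bound in (4.5) is less than $t$ and $I_R(x+2t)<I(x+2t)+1$. Lemma 3.6 applies with $\lambda=\pm ty/(2\kappa)$ because $y\to0$. It gives, eventually,
$$\mathbb P\big(\max_i|Z_i-y\mathcal E_i|>2ty\big)\le CN\exp\{-Ty^2t^2/(4\kappa)\}.$$
By (4.4), every limit point of $(Ty^2)^{-1}\ln\mathbb P(W>xy)$ lies in $[-I_R(x+2t),-I_R(x-2t)]$. Let $R\to\infty$ and then $t\to0$. ∎

*Proof of Theorem 2.3.* The upper bound follows from Lemmas 3.2 and 3.5(i). If the lower bound fails, then $\mathbb EW/\rho\to0$ along a sequence with $\eta\to0$ and $T\to\infty$. After passing to a subsequence, one of two cases occurs.

In the first case, $y=\rho$ is admissible, and then $(\alpha,b,s)\ne0$. If $s>0$, the limit in Theorem 2.4 is at least $s\mathcal S_\tau(0)>0$. If $s=0$, it equals $\|\alpha\mathbb G+b\mathcal B\|_*$, which has positive mean because $\mathcal Y\ne0$ and $\mathcal B\neq0$. Either way we have a contradiction.

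In the second case, $d=4$ and $\rho=O((T^{-1}\ln T)^{1/2})$, so eventually $\eta\le T^{-1/3}$. By convexity $\|\pi_\eta-\pi\|_*\le\mathbb EW$, whence $\mathbb E\|\nu\|_*\le2\,\mathbb EW$. This contradicts Lemma 3.8. ∎

*Proof of Theorem 2.6.* Eventually $\varepsilon=m^{-1/d}$, and $y=\varepsilon$ is admissible with $\alpha=b=0$, $s=1$ and $\tau=\infty$. A concave even function is largest at $0$. By Theorem 2.4 and Lemma 3.7(i), $m^{1/d}W$ converges to $\beta_d\int\pi^{1-1/d}$ in probability and in mean, hence in $L^1$. It remains to build the coupling.

We use soft local times [26, Section 4], which were applied to compare Markov chains with independent sequences in [6]. Take a unit Poisson process on $\mathbb R^d\times\mathbb R_+$ and an independent $\omega_{-1}\sim\pi_\eta$. The construction produces a copy $\omega_0,\dots,\omega_{m-1}$ of the chain and independent standard exponential variables $E_k$, also independent of the chain, with two properties. First, the $\omega_k$ are the projections of the Poisson points on or below the graph of
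$$G(x)=\sum_{k=0}^{m-1}E_k\,Q(\omega_{k-1},x).$$
Second, given the chain and the $E_k$, the points above this graph form a unit Poisson process.

The density $Q(z,x)$ is at most $C\eta^{-d/2}$. Its integral in $z$ is at most $C$, because $z\mapsto z-\eta\nabla\psi(z,\zeta)$ is uniformly bi-Lipschitz. Apply Lemma 3.4 to $Q(\cdot,x)$ with $r=\sqrt\eta$ and integrate in $x$. This gives
$$\int\mathbb E|G/m-\pi_\eta|^2\le\frac C{m\eta^{d/2}}+Cv(\sqrt\eta)^2\le\frac C{m\eta^{d/2}}\longrightarrow0.$$
By Lemma 3.2 and dominated convergence, $\mathbb E\int(\pi-G/m)_+\to0$.

The points below the graph of $m\pi$ project to a Poisson$(m)$ number of independent samples from $\pi$. Put them in random order and keep the first $m$, adding fresh samples if necessary. This defines $Y_1,\dots,Y_m$. The expected number of them that are not iterates is at most
$$\mathbb E\int(m\pi-G)_++\sqrt m=o(m).$$
Thus $\mathbb E|\Pi_\eta-\hat\pi_m|(\mathbb R^d)\to0$. By (3.2) and Lemmas 3.2 and 3.5(i), for fixed $K$,
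$$\mathbb EW_1(\Pi_\eta,\hat\pi_m)\le o(\varepsilon)+C\varepsilon K^{-1/2}+C(T^{-1}\ln T)^{1/2}+C\eta.$$
The last two terms are $o(\varepsilon)$. Divide by $\varepsilon$, pass to the limit and let $K\to\infty$. ∎

## 5. Proof of Lemma 3.7

Let $\mathbb M$ be the Polish space of locally finite measures on $\mathbb R^d$ with the vague topology. Put $\theta_z\mu=\mu(\cdot+z)$, so that $\mu^{x+\varepsilon z}=\theta_z\mu^x$. We first identify the local limit of the cloud.

**Lemma 5.1.** *Let $d\ge3$. The law $\mathbf P_{\tau,u}$ exists and has intensity $u$. It is invariant under isometries and ergodic under translations. If $f,g\in C_c$, $\|f\|_1,\|g\|_1\le1$ and $\|g\|_\infty\le r^{-d}$, then*
$$|\operatorname{cov}(\mu(f),\mu(g))|\le Cu\big(r^{-d}+1_{\{\tau<\infty\}}r^{2-d}\big). \tag{5.1}$$
*If $\tau_m:=\eta\delta/\varepsilon^2\to\tau$, then every subsequence has a further subsequence along which $\mu^x$ converges in law to $\mathbf P_{\tau,\pi(x)}$ for almost every $x$.*

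*Proof.* Since $\pi_\eta\to\pi$ in $L^1$, we may pass to a subsequence along which $\pi_\eta(x+\varepsilon\,\cdot)\to\pi(x)$ in $L^1_{\rm loc}$ for almost every $x$. Fix such an $x$ and a nonnegative $f\in C_c$. In the convergence argument, constants may depend on both.

The definition of $\varepsilon$ gives $a_m:=(m\varepsilon^d)^{-1}=\tau_m\wedge1$. Put
$$f_k=a_mf\big((\omega_k-x)/\varepsilon\big),\qquad\mathcal Z_j=\mathbb E\exp\Big\{-\sum_{k<j}f_k\Big\}.$$
Since $\mathbb Ef_k\le C/m$, we have $|\mathcal Z_j-\mathcal Z_{j+1}|\le C/m$. By stationarity,
$$\mathcal Z_j-\mathcal Z_{j+1}=\mathbb E\Big[(1-e^{-f_0})\exp\Big\{-\sum_{k=1}^jf_k\Big\}\Big]. \tag{5.2}$$
Fix $A\ge1$, and set $n_1=\lfloor A/\tau_m\rfloor$ and $n_2=\lceil m/\sqrt T\rceil$. Then $n_1\eta\le A\varepsilon^2/\delta\to0$, $n_2\eta\to\infty$ and $n_2=o(m)$. For $j>n_2$ we split the sum in (5.2) at $n_1$ and $n_2$.

For the middle part, Lemma 3.1(iii) and $\delta T\varepsilon^{d-2}\ge1$ give
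$$\sum_{n_1<k\le n_2}\mathbb E[f_k\mid\omega_0]\le\frac CT(A\varepsilon^2)^{1-d/2}+\frac{Cn_2}m\le CA^{-1/2}+o(1).$$

For the last part, condition on the chain up to time $n_1$. By Lemma 3.1(ii), the conditional mean of $\exp\{-\sum_{n_2<k\le j}f_k\}$ is
$$\mathcal Z_{j-n_2}+O\big(V_1(\omega_{n_1})e^{-c\sqrt T}\big).$$
Here $\mathcal Z_{j-n_2}=\mathcal Z_j+o(1)$, and $\mathbb E[V_1(\omega_{n_1})\mid\omega_0]\le C$ on $\{f_0>0\}$.

The first part, multiplied by $m$, contributes the factor
$$\int\frac{1-e^{-a_mf(z)}}{a_m}\,\pi_\eta(x+\varepsilon z)\;\mathbb E_{x+\varepsilon z}\exp\Big\{-\sum_{k=1}^{n_1}f_k\Big\}\,dz.$$
Up to time $n_1$, the path $(\omega_k-x)/\varepsilon$ is a walk $z+B_{k\tau_m}$ plus a drift whose maximum has mean $O(A\varepsilon)$. Since $a_mn_1\le A$ and $f$ is uniformly continuous, the drift may be dropped. Also
$$a_m\sum_{k>n_1}\mathbb Ef(z+B_{k\tau_m})\le CA^{-1/2}.$$
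So the factor is $\pi(x)\Lambda_{\tau_m}(f)+O(A^{-1/2})+o(1)$. The same tail bound shows that $\Lambda_{\tau_m}(f)\to\Lambda_\tau(f)$, with Riemann sums when $\tau=0$.

As $A$ is arbitrary, uniformly for $n_2<j<m$,
$$m(\mathcal Z_j-\mathcal Z_{j+1})=\pi(x)\Lambda_\tau(f)\,\mathcal Z_j+o(1).$$
Hence $\mathbb Ee^{-\mu^x(f)}=\mathcal Z_m\to e^{-\pi(x)\Lambda_\tau(f)}$. The $\mu^x$ have bounded intensity, so they are tight, and convergence in law follows.

Every $\tau$ arises from some sequence. Thus $\mathbf P_{\tau,u}$ exists for a dense set of small $u$, and weak limits and independent sums give all $u>0$. Invariance is clear from the formula for $\Lambda_\tau$. By transience, $\Lambda_\tau(f+g(\cdot-z))\to\Lambda_\tau(f)+\Lambda_\tau(g)$ as $|z|\to\infty$, so the law is mixing.

Expanding $\Lambda_\tau(tf)$ at $t=0$ gives the intensity $u$. For $0<\tau<\infty$ it also gives
$$\operatorname{cov}(\mu(f),\mu(g))=ua\sum_{k\in\mathbb Z}\int f(z)\,\mathbb Eg(z+B_{|k|\tau})\,dz.$$
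Each integral is at most $\min(r^{-d},(|k|\tau)^{-d/2})$ in absolute value, which yields (5.1). For $\tau=0$ the sum becomes a time integral, and for $\tau=\infty$ only $k=0$ remains. ∎

*Proof of Lemma 3.7(i).* The kernels $\Psi_r$ have integral zero. By (5.1) and (2.1), for $K'\ge K\geq1$,
$$\mathbf E_{\tau,u}|\Gamma_{K,K'}*\mu(z)|^2\le Cu\int_K^\infty r\big(r^{-d}+1_{\{\tau<\infty\}}r^{2-d}\big)\,dr\le Cu/K.$$
Also $\mu*\varphi_{K'}(z)\to u$ in $L^2$ as $K'\to\infty$. For $w\in\mathcal W_\ell(p)$,
$$|(\mu-\mu*\varphi_{1/K})(w)|\le2K^{-1}\mu([-1,\ell+1]^d).$$
Combining these facts with (3.1), we obtain
$$\mathbf E_{\tau,u}\sup_{w\in\mathcal W_\ell(p)}\Big|\mu(w)-u\int w-\int\langle\nabla w(z),J_K(\theta_z\mu)\rangle\,dz\Big|\le C\ell^d(u+\sqrt u)K^{-1/2}. \tag{5.3}$$
The case $K=1$ gives $0\le\sigma^\ell_{\tau,u}\le C(u+\sqrt u)$.

Gluing competitors on disjoint cubes gives $\mathbf EF_{\ell'}\ge\lfloor\ell'/\ell\rfloor^d\,\mathbf EF_\ell$. So the limit exists and equals the supremum. Concavity holds because the constraint is jointly convex in $(p,w)$. Evenness follows by reflection in the centre of the cube. At $p=0$ both $w$ and $-w$ compete, and $\mu(w)$ has positive variance for nonzero $w\ge0$, so $\sigma_{\tau,u}(0)>0$. If $|p|=1$, then $\langle p,\nabla w\rangle\le0$, which forces $w=0$. The last identity is the scaling of the Poisson process. ∎

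Superposing independent copies shows that $\sigma^\ell_{\tau,u}(p)$ is Lipschitz in $u$, uniformly in $p$. It is nonnegative, continuous for $|p|<1$ by concavity, and zero for $|p|=1$. Hence $\sigma^\ell$ and $\sigma$ are lower semicontinuous in $(u,p)$. As $\pi$ has Gaussian decay, $\mathcal S_\tau$ is well defined, bounded and concave on $\mathcal H$.

The next lemma says that a stationary gradient does no better than the cell problem.

**Lemma 5.2.** *Assume (2.1). Let $g:\mathbb M\to\mathbb R^d$ be measurable with $|g|\le1$. Suppose that $z\mapsto g(\theta_z\mu)$ is a gradient for $\mathbf P_{\tau,u}$-almost every $\mu$. Then, with $p=\mathbf E_{\tau,u}g$,*
$$\mathbf E_{\tau,u}\langle g,J_K\rangle\le\sigma_{\tau,u}(p)+C(u+\sqrt u)K^{-1/2}.$$

*Proof.* The vector $J_K$ is centred and square integrable. If $|p|=1$, then $g=p$ almost surely and the left side vanishes. Suppose that $|p|<1$.

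Define $G$ by $G(0)=0$ and $\nabla G(z)=g(\theta_z\mu)-p$. By the ergodic theorem, the gradients of the 2-Lipschitz functions $\ell^{-1}G(\ell\,\cdot)$ tend weakly to zero, almost surely. So these functions tend to zero locally uniformly.

Fix $t\in(0,1)$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. The function $w(z)=t\chi(z/\ell)G(z)$ satisfies
$$tp+\nabla w=t\big((1-\chi)p+\chi\,g(\theta_z\mu)\big)+t\ell^{-1}G\,\nabla\chi,$$
where $\chi$ and $\nabla\chi$ are evaluated at $z/\ell$. The first term has norm at most $t$. The second is bounded by a constant and tends to zero uniformly. Thus $w\in\mathcal W_\ell(tp)$ on an event whose probability tends to one. Off that event we replace $w$ by $0$. By the Cauchy–Schwarz inequality and stationarity,
$$\ell^{-d}\,\mathbf E_{\tau,u}\int\langle\nabla w(z),J_K(\theta_z\mu)\rangle\,dz\longrightarrow t\Big(\int\chi\Big)\mathbf E_{\tau,u}\langle g,J_K\rangle.$$
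By (5.3), the limit is at most $\sigma_{\tau,u}(tp)+C(u+\sqrt u)K^{-1/2}$. Let $\int\chi\to1$ and $t\to1$. ∎

*Proof of Lemma 3.7(ii).* Write $A_H=y^{-1}\mathbb E\sup_H(\Pi_\eta-\pi)$. Since $\mathbb E\mathcal G_R(h_0)=0$, the decomposition (3.3) and Lemmas 3.2 and 3.5(ii) give
$$\limsup A_H\le\limsup y^{-1}\mathbb E\sup_H(\mathcal J_K+\eta\mathcal B)+C(sK^{-1/2}+R^{-1/2}). \tag{5.4}$$
If $s=0$, take $K=1$ for the upper bound, and use $A_H\ge y^{-1}\sup_H(\pi_\eta-\pi)$ for the lower bound.

Now let $s>0$. It suffices to work along a subsequence as in Lemma 5.1.

*a) Upper bound.* Let $h_m$ be a measurable maximizer of the continuous functional $\mathcal J_K+\eta\mathcal B$ on $H$. The set $H$ is compact and convex. Along a subsequence, therefore, $\mathbb Eh_m\to\bar h\in H$ and
$$\mathbb E\mathcal B(h_m)=\mathcal B(\mathbb Eh_m)\to\mathcal B(\bar h).$$

Define a measure and a vector measure on $\mathbb R^d\times\mathbb M$ by
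$$M_m(\phi)=\mathbb E\int\phi(x,\mu^x)\,dx,\qquad N_m(\phi)=\mathbb E\int\phi(x,\mu^x)\,\nabla h_m(x)\,dx.$$
We test them against bounded continuous $\phi$ with bounded support in $x$. By Lemma 5.1, $M_m$ converges to $M=dx\,\mathbf P_{\tau,\pi(x)}(d\mu)$. Since $|N_m|\le M_m$, Prokhorov's theorem gives a subsequence along which $N_m\to gM$ with $|g|\le1$. Test functions of $x$ alone show that
$$\mathbf E_{\tau,\pi(x)}\,g(x,\cdot)=\nabla\bar h(x)\quad\text{for almost every }x. \tag{5.5}$$

We claim that $z\mapsto g(x,\theta_z\mu)$ is a gradient for $M$-almost every $(x,\mu)$. Let $\Theta$ be a smooth, compactly supported, divergence-free vector field. For every $x$,
$$\int\langle\nabla h_m(x+\varepsilon z),\Theta(z)\rangle\,dz=0.$$
Multiply by $\chi(x)\phi(\mu^x)$, where $\chi\in C_c$ and $\phi$ is bounded and continuous. Integrate and shift $x$ by $\varepsilon z$ to obtain
$$\mathbb E\int\Big\langle\nabla h_m(x),\int\Theta(z)\,\chi(x-\varepsilon z)\,\phi(\theta_{-z}\mu^x)\,dz\Big\rangle\,dx=0.$$
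Pass to the limit and use the translation invariance of $\mathbf P_{\tau,\pi(x)}$. This gives
$$\int\chi(x)\phi(\mu)\int\langle g(x,\theta_z\mu),\Theta(z)\rangle\,dz\;M(dx,d\mu)=0.$$
So the inner integral vanishes $M$-almost everywhere. A countable dense family of fields $\Theta$ proves the claim.

The function $J_K$ is continuous on $\mathbb M$. Lemma 3.5(iii) allows us to truncate it, both in size and in $x$, uniformly in $m$. Therefore
$$\varepsilon^{-1}\mathbb E\mathcal J_K(h_m)\longrightarrow\int\mathbf E_{\tau,\pi(x)}\langle g(x,\cdot),J_K\rangle\,dx\le\mathcal S_\tau(\bar h)+CK^{-1/2},$$
where the inequality is Lemma 5.2 with (5.5). Insert this in (5.4) and let $K\to\infty$. We get $\limsup A_H\le\sup_H\mathcal E+CR^{-1/2}$.

*b) Lower bound.* Since $\mathcal E$ is bounded and concave, it suffices to prove $\liminf A_H\ge\mathcal E(h)$ for those $h\in\mathcal H$ with $\max_{|x|\le R}|h-h_0|<1/R$. Let $h_r=h*\varphi_r-(h*\varphi_r)(0)$. For small $r$ and $t<1$ close to $1$, the function $th_r$ satisfies the same strict inequality.

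Fix $\ell$, a ball $D$ and $\vartheta\in[0,1]^d$. For each $x\in D\cap\varepsilon\ell(\mathbb Z^d+\vartheta)$, let $w_x$ attain $F_\ell(\mu^x,\pi(x),\nabla h_r(x))$. Put
$$\tilde h=t\Big(h_r+\sum_x\varepsilon\,w_x\big((\cdot-x)/\varepsilon\big)\Big).$$
The summands live on disjoint cubes, so $|\nabla\tilde h|\le t(1+C_r\ell\varepsilon)$. Also $\|\tilde h-th_r\|_\infty\le C\ell\varepsilon$. Hence $\tilde h-\tilde h(0)\in H$ for small $\varepsilon$. As $\pi$ is Lipschitz,
$$\sup_H(\Pi_\eta-\pi)\ge t(\Pi_\eta-\pi)(h_r)+t\varepsilon^{d+1}\sum_xF_\ell\big(\mu^x,\pi(x),\nabla h_r(x)\big)-C_{\ell,D}\,\varepsilon^2.$$

Take expectations and average over $\vartheta$. The sum becomes $(\varepsilon\ell)^{-d}$ times an integral over $D$. The function $F_\ell$ is nonnegative, and it is continuous in $\mu$ because $\mathcal W_\ell(p)$ is compact. Lemmas 3.2 and 5.1 and Fatou's lemma give
$$\liminf A_H\ge t\,b\,\mathcal B(h_r)+t\,s\int_D\sigma^\ell_{\tau,\pi(x)}(\nabla h_r(x))\,dx.$$
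Let $r\to0$, using $\nabla h_r\to\nabla h$ almost everywhere and lower semicontinuity. Then let $\ell\to\infty$, $D\uparrow\mathbb R^d$ and $t\to1$. ∎

## 6. Estimation of the remainder and of the fluctuations

*Proof of Lemma 3.4.* Consider the covariance of $f(\omega_i)$ and $g(\omega_j)$ at lag $k=|i-j|$. For $k\le n$, we may use either $\|g\|_\infty\le r^{-d}$ or Lemma 3.1(iii). This bounds its absolute value by
$$C\min\big(r^{-d},(k\eta)^{-d/2}\big)\,\pi_\eta(|f|+|g|).$$
For $k>n$, the functions $Q^nf$ and $Q^ng$ are bounded by $C$. Lemma 3.1(ii) then gives the bound $Ce^{-ck\eta}\pi_\eta((|f|+|g|)V_1)$. Summing over lags and dividing by $m$ produces the factor
$$\frac{r^{-d}}m+\frac1T\int_0^2\min(r^{-d},t^{-d/2})\,dt+\frac1T\le Cv(r)^2.\qquad∎$$

*Proof of Lemma 3.5.* Apply Lemma 3.4 to translates of $\varphi_r$ and to pairs of translates of coordinates of the $\Psi_r$. For a pair, the larger radius plays the role of $r$. The kernels are supported in the unit ball, and all moments of $\pi_\eta$ are bounded. Integrating over translates gives, for $r\le1$ and $r_1\le r_2\le1$,
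$$\int V_q\,\mathbb E|\nu*\varphi_r|^2\le C_qv(r)^2,\qquad\int V_q\,\mathbb E|\Gamma_{r_1,r_2}*\nu|^2\le C_q\int_{r_1}^{r_2}rv(r)^2\,dr. \tag{6.1}$$
By the Cauchy–Schwarz inequality with $q=d+5$, and by (3.1),
$$\int V_2\,\mathbb E|\nu*\varphi_r|\le Cv(r),\qquad\mathbb E\|\nu*\varphi_{r_1}-\nu*\varphi_{r_2}\|_*\le C\Big(\int_{r_1}^{r_2}rv(r)^2\,dr\Big)^{1/2}. \tag{6.2}$$
For $d\ge3$ we have $m^{-1}\le\varepsilon^d$ and $T^{-1}\le\delta\varepsilon^{d-2}$. Consequently
$$\int_{K\varepsilon}^{r_2}rv(r)^2\,dr\le C\begin{cases}m^{-1}\ln m+r_2/T,&d\le2,\\ \varepsilon^2/K+r_2/T,&d=3,\\ \varepsilon^2/K+T^{-1}\ln T,&d=4,\\ \varepsilon^2/K,&d\ge5.\end{cases} \tag{6.3}$$
Note that $m^{-1}\ln m=o(\rho^2)$.

*a) Proof of (i).* Combine (3.2) with (6.2) and (6.3) for $r=r_2=1$. The argument also applies to $\hat\pi_m-\pi$, whose covariance is at most $2m^{-1}\|g\|_\infty\pi(|f|)$ in absolute value.

*b) Proof of (ii).* The first term of $\mathcal R_{K,R}$ has norm at most $2\varepsilon/K$. The second is controlled by (6.2) and (6.3) with $r_2=1/R$. The kernel in the third has integral zero, so its norm is at most
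$$\|\Gamma_{\varepsilon/K,K\varepsilon}*\pi_\eta\|_1\le C_K\varepsilon^2\|\nabla\pi_\eta\|_1=o(y).$$
This proves the first bound. For the second, $|g|\le2V_2/R$ on $\mathcal D_R$, so (6.2) gives
$$\mathbb E\sup_{\mathcal D_R}|\mathcal G_{R'}|\le\frac{Cv(1/R)}R+C\Big(\int_{1/R'}^{1/R}rv(r)^2\,dr\Big)^{1/2}.$$
For $d\le3$ this is at most $C(RT)^{-1/2}+C_{R'}m^{-1/2}$, and $m^{-1/2}=o(y)$. For $d\ge4$ it is at most $C_{R'}T^{-1/2}=o(y)$. In bounds along an admissible scale, as here, $C$ may also depend on $\alpha,b,s$.

*c) Proof of (iii).* Write $\varepsilon J_K(\mu^x)=\Gamma_{\varepsilon/K,K\varepsilon}*(\nu+\pi_\eta)(x)$. For $\nu$, use (6.1) and $v(\varepsilon)\le C$. For $\pi_\eta$, use its bounded density and moments. ∎

The next proof follows the martingale approach to bounded differences for Markov chains, as in [11]. We need a constant that is small and uniform in $\eta$, for unbounded functions. We use Goldstein's maximal coupling [18]: two copies of a Markov chain with given initial laws can be coupled so that, at every time, the pair is a maximal coupling of its marginals.

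*Proof of Lemma 3.6.* Replacing the path by another path $(\omega_k')$ changes $TZ$ by at most
$$\eta\sum_k\big(e_R(\omega_k)+e_R(\omega_k')\big)1_{\{\omega_k\ne\omega_k'\}}.$$
For the maximal coupling of a chain started at $x$ with a stationary chain, Lemma 3.1(ii) bounds the mean of this sum by
$$\eta\sum_{k\ge0}|Q^k(x,\cdot)-\pi_\eta|(e_R)\le Ce_R(x). \tag{6.4}$$
Let $\mathcal F_j$ be the history up to time $jn$, and let $N=\lceil m/n\rceil\le2T$. By (6.4),
$$|\mathbb E[TZ\mid\mathcal F_0]-\mathbb E[TZ]|\le CV_1(\omega_0).$$

Now replace the iterates with $jn<k\le(j+1)n$ by $0$, and the later ones by an independent stationary chain. Let $A_j$ be the conditional mean of the modified $TZ$ given $\mathcal F_j$. By (6.4),
$$|\mathbb E[TZ\mid\mathcal F_{j+1}]-A_j|\le C\max_{jn<k\le(j+1)n}e_R(\omega_k).$$
By Gronwall's lemma, the iterates in this block are bounded by $C(|\omega_{jn}|+\Xi_j)$. Here $\Xi_j$ is independent of $\mathcal F_j$, and $\mathbb Ee^{c\Xi_j^2}\le C$.

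The martingale difference $D_j=\mathbb E[TZ\mid\mathcal F_{j+1}]-\mathbb E[TZ\mid\mathcal F_j]$ thus has conditional sub-Gaussian norm at most $CV_1(\omega_{jn})$. It also has conditional subexponential norm at most $CV_2(\omega_{jn})/R$. Use the first bound when $|\omega_{jn}|>R^{1/4}$ and the second otherwise. With $\phi(x)=|x|^21_{\{|x|>R^{1/4}\}}$, we get for $|\lambda|\le c$
$$\mathbb E[e^{\lambda D_j}\mid\mathcal F_j]\le\exp\{C\lambda^2(R^{-1}+\phi(\omega_{jn}))\}.$$
The corresponding supermartingale with parameter $2\lambda$, and two applications of the Cauchy–Schwarz inequality, give
$$\mathbb Ee^{\lambda T(Z-\mathbb EZ)}\le Ce^{C\lambda^2T/R}\Big(\mathbb E\exp\Big\{C\lambda^2\sum_{j<N}\phi(\omega_{jn})\Big\}\Big)^{1/4}. \tag{6.5}$$

Let $\kappa'>0$. By Lemma 3.1(i), there is $A\ge1$ with $Q^nU\le U+\kappa'A$. The same lemma gives $Q^n(A+U)\le U^{-c/2}(A+U)$ for large $|x|$. Hence there is $c_0>0$, independent of $\kappa'$, such that for all large $R$
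$$Q^n(A+U)\le e^{\kappa'-c_0\phi}(A+U).$$
Iterating,
$$\mathbb E\exp\Big\{c_0\sum_{j<N}\phi(\omega_{jn})\Big\}\le e^{\kappa'N}\pi_\eta(A+U)/A\le Ce^{\kappa'N}.$$
By Jensen's inequality, for $|\lambda|\le c$ the right side of (6.5) is at most $C\exp\{C\lambda^2T(R^{-1}+\kappa')\}$. Choose $\kappa'$ small and then $R$ large. ∎

The last proof adapts the dual argument of [2], with Lipschitz truncation as in [3].

*Proof of Lemma 3.8.* Put $r=T^{-1/20}$, so that $r^2\ge\eta$. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le2\}$. Define
$$w=(1-\Delta)^{-1}e^{r^2\Delta}(\chi\nu).$$

*a) Second moment.* We have
$$\|w\|_{H^1}^2=\iint\mathsf k(x-x')\chi(x)\chi(x')\,\nu(dx)\nu(dx'),$$
where $\mathsf k$ is the kernel of $(1-\Delta)^{-1}e^{2r^2\Delta}$. It is nonnegative, has integral $1$, and satisfies $\mathsf k(x)\ge c/(|x|^2+r^2)$ for $|x|\le1$.

Expand the expectation in lags $j$, as in Lemma 3.4. The lags $j>n$, and the centring terms at lags $j\le n$, contribute $O(1/T)$. All other terms are nonnegative. For $r^2\le j\eta\le c$, with probability bounded below we have $|\omega_0|\le1$ and $|\omega_j-\omega_0|\le C\sqrt{j\eta}\le1$. Therefore
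$$\mathbb E\|w\|_{H^1}^2\ge\frac cm\sum_{r^2\le j\eta\le c}\frac1{j\eta}-\frac CT\ge\frac{c\ln T}T.$$

*b) Fourth moment.* Each of $w(x)$ and $\partial_iw(x)$ has the form $\nu(g_x)$, where $g_x$ is supported in $\operatorname{supp}\chi$ and $\|g_x\|_\infty\le Cr^{-3}$. Write the resolvent as an integral of heat kernels at times $\varrho^2$. Up to a function bounded by $C$, $g_x$ is then an integral over $\varrho\in[r,1]$ of functions with $L^1$ norm at most $C$ and supremum at most $C\varrho^{-4}$. By Lemma 3.4,
$$\mathbb E\nu(g_x)^2\le\frac CT+C\int_r^1\varrho\,v(\varrho)^2\,d\varrho\le\frac{C\ln T}T.$$
By Lemma 3.3, the fourth cumulant is at most $Cr^{-12}T^{-3}\le CT^{-2}$ in absolute value. For large $|x|$ we have $\|g_x\|_\infty\le Ce^{-c|x|}$, and Lemma 3.3 gives $\mathbb E\nu(g_x)^4\le Ce^{-c|x|}T^{-2}$. Thus
$$\mathbb E\|w\|_{W^{1,4}}^4\le C(T^{-1}\ln T)^2.$$

*c) Truncation.* For every $M>0$, the Lipschitz truncation lemma [1] gives a function $\tilde w$ with $\|\tilde w\|_{W^{1,\infty}}\le CM$. It equals $w$ outside a set of measure at most $CM^{-4}\|w\|_{W^{1,4}}^4$. Hence
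$$\|w-\tilde w\|_{H^1}\le CM^{-1}\|w\|_{W^{1,4}}^2,\qquad\langle w,\tilde w\rangle_{H^1}=\nu(\chi e^{r^2\Delta}\tilde w)\le CM\|\nu\|_*.$$
By Young's inequality,
$$\|w\|_{H^1}^2\le CM\|\nu\|_*+CM^{-2}\|w\|_{W^{1,4}}^4.$$
Take expectations, with $M$ a large multiple of $(T^{-1}\ln T)^{1/2}$. ∎

## Appendix A. Proof of ergodicity

*Proof of Lemma 3.1.* For $Y=x-\eta\nabla\psi(x,\zeta)$, Assumption 2.1 gives
$$|Y|^2\le(1-K_1\eta+2L^2\eta^2)|x|^2+C\eta(1+|\nabla\psi(0,\zeta)|^2). \tag{A.1}$$
Integrating over the Gaussian variable,
$$QU(x)=(1-2\gamma\eta\delta)^{-d/2}\,\mathbb E\exp\{\gamma|Y|^2/(1-2\gamma\eta\delta)\}.$$
For small $\gamma$ and $\eta$, Assumption 2.2 and Jensen's inequality give $QU\le e^{C\eta}U^{1-K_1\eta/2}$. Iterating with Jensen's inequality yields $Q^kU\le CU^{(1-K_1\eta/2)^k}$. This gives the first bound in (i). The second follows on letting $k\to\infty$, once (ii) is known.

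By (A.1), $Q^nV_q\le(1-c)V_q+C$ and $Q^kV_q\le CV_q$ for $q=1,2$. Start the chain at $x$ and put $\omega_k'=\omega_k+(1-k/n)(x'-x)$. This path starts at $x'$ and satisfies $\omega_n'=\omega_n$. It solves (1.1) with $\xi_k$ replaced by $\xi_k+a_k$. Given the $\zeta_k$, the shifts $a_k$ are predictable, and $\sum_{k\le n}|a_k|^2\le C|x-x'|^2$.

By the chain rule, the relative entropy of $Q^n(x,\cdot)$ with respect to $Q^n(x',\cdot)$ is at most $C|x-x'|^2$. By the Bretagnolle–Huber inequality, these laws share mass at least $\frac12e^{-C|x-x'|^2}$. Harris' theorem [19] states that geometric drift for $V$, together with uniform pairwise overlap on a sufficiently large sublevel set, implies a unique invariant law and geometric convergence in $V$-weighted total variation. Its constants depend only on these data. This proves (ii) for the chain. The same argument with Girsanov's theorem applies to (1.2).

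For (iii) we use Nash's method [25]. Given the $\zeta_j$, the transition operator is a product of factors $A_jS$, where
$$A_jf(x)=f(x-\eta\nabla\psi(x,\zeta_j)),\qquad S=e^{\eta\delta\Delta/2}.$$
The maps involved are bi-Lipschitz, with Jacobian between $(1-\eta L)^d$ and $(1+\eta L)^d$. So $A_j$ and its adjoint have norm at most $e^{C\eta}$ on $L^1$ and on $L^2$. Nash's inequality gives
$$\|Sf\|_2^{-4/d}\ge\|f\|_2^{-4/d}+c\eta\|f\|_1^{-4/d}.$$
Hence a product of $j\le n$ factors maps $L^1$ to $L^2$ with norm at most $C(j\eta)^{-d/4}$, and so does its adjoint. Splitting a product into two halves and averaging over the $\zeta_j$ proves (iii) for $2\le k\le n$. The case $k=1$ is explicit, and for $k>n$ we write $Q^k=Q^{k-n}Q^n$. ∎

If (1.1) and (1.2) are driven by the same Brownian motion, Gronwall's lemma gives
$$\max_{k\eta\le t}\mathbb E|\omega_k-X_{k\eta}|^2\le C_t\big(\mathbb E|\omega_0-X_0|^2+\eta\,\mathbb EV_2(X_0)\big). \tag{A.2}$$
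Together with Lemma 3.1, this shows that $\pi_\eta\to\pi$ weakly and with all moments.

*Proof of Lemma 3.3.* We use Nagaev's spectral method [24]. Let $\|g\|_\infty=1$. On the Banach space with norm $\sup|F|/V_1$, define
$$Q_zF(x)=\mathbb E_x\Big[\exp\Big\{z\eta\sum_{k<n}g(\omega_k)\Big\}F(\omega_n)\Big].$$
This family is analytic, and $\|Q_z-Q^n\|\le C|z|$ for $|z|\le1$. By Lemma 3.1(ii), for a small $c_1>0$ the resolvent of $Q^n$ is bounded, uniformly in $\eta$, on the circles $|\lambda-1|=c_1$ and $|\lambda|=1-2c_1$. For $|z|\le c$, contour integration therefore gives
$$Q_z^j=\lambda(z)^jE_z+O((1-2c_1)^j).$$
Here $\lambda(z)=1+O(z)$, and $E_z$ is a rank-one projection within $O(z)$ of $F\mapsto\pi_\eta(F)$.

Let $j=\lfloor m/n\rfloor$. The final incomplete block contributes a function $F_z=1+O(z)$, so
$$\mathbb Ee^{zT\Pi_\eta(g)}=\pi_\eta(Q_z^jF_z)=\lambda(z)^j\big(1+O(z)+O(e^{-cj})\big).$$
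This proves the first assertion.

For the second, write
$$T\,\mathbb E\nu(h)^2=\eta\sum_{|k|<m}(1-|k|/m)\operatorname{cov}\big(h(\omega_0),h(\omega_{|k|})\big).$$
The covariances are $O(e^{-c|k|\eta})$. By (A.2), the sum converges to
$$2\int_0^\infty\operatorname{cov}\big(h(X_0),h(X_t)\big)\,dt=-2\pi(f_h\mathcal Lf_h)=\mathcal Y(h).\qquad∎$$

## Appendix B. Proof of Lemma 3.2

Let $Y=\omega_0-\eta\nabla\psi(\omega_0,\zeta_1)$. For $0\le t\le\eta$, let $q_t$ be the density of $Y+\sqrt\delta B_t$, with $B$ independent of $Y$. Then $q_\eta=\pi_\eta$. These densities are uniformly bounded, have uniformly bounded moments, and converge weakly to $\pi$ uniformly in $t$. Since $\Delta P\in L^\infty$,
$$q_t(\Delta P)\to\pi(\Delta P),\qquad q_t(|\nabla P|^2)\to\pi(|\nabla P|^2)=\tfrac\delta2\pi(\Delta P). \tag{B.1}$$

Write $\mathrm{Ent}(q)=-\int q\ln q$ and $\mathcal I(q)=\int|\nabla q|^2/q$. Conditioning on $\zeta_1$ and changing variables gives
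$$\mathrm{Ent}(q_0)\ge\mathrm{Ent}(\pi_\eta)+\mathbb E\ln\det\big(I_d-\eta\nabla^2\psi(\omega_0,\zeta_1)\big)\ge\mathrm{Ent}(\pi_\eta)-\eta\,\pi_\eta(\Delta P)-C\eta^2.$$
By de Bruijn's identity $\partial_t\mathrm{Ent}(q_t)=\frac\delta2\mathcal I(q_t)$, it follows that
$$\frac1\eta\int_0^\eta\mathcal I(q_t)\,dt\le\frac2\delta\pi(\Delta P)+o(1). \tag{B.2}$$
Fisher information decreases along the heat flow, so $\|\nabla\pi_\eta\|_1^2\le\mathcal I(\pi_\eta)\le C$. Rellich's theorem and the moment bounds give $\int V_q|\pi_\eta-\pi|\to0$ for every $q$. Expanding the square, integrating by parts and using (B.1) and (B.2), we also obtain
$$\frac1\eta\int_0^\eta\int\Big|\nabla\ln q_t+\frac2\delta\nabla P\Big|^2q_t\;dt\longrightarrow0. \tag{B.3}$$

Let $h\in\mathcal H$ and $f=f_h$. Lemma 3.1(ii) gives $|f|\le CV_1$. Apply the interior Schauder estimate [16, Theorem 6.2], with exponent $1/2$, on balls of radius $1/V_1(x)$. It shows that $\nabla f$, $\nabla^2f$ and the local $1/2$-Hölder seminorm of $\nabla^2f$ grow at most polynomially, uniformly in $h$. The same is then true of the gradient of
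$$w:=\tfrac\delta2\Delta f=h-\pi(h)+\langle\nabla P,\nabla f\rangle.$$
All errors below are uniform over $\mathcal H$. By stationarity,
$$0=\mathbb Ef(Y)-\mathbb Ef(\omega_0)+\int_0^\eta q_t(w)\,dt.$$
Taylor's formula gives
$$\mathbb Ef(Y)-\mathbb Ef(\omega_0)=-\eta\,\pi_\eta(\langle\nabla P,\nabla f\rangle)+\frac{\eta^2}2\pi\big(\langle\Sigma+\nabla P\nabla P^\top,\nabla^2f\rangle_{\rm HS}\big)+o(\eta^2).$$
The heat equation, integration by parts in $t$ and (B.3) give
$$\int_0^\eta q_t(w)\,dt=\eta\,\pi_\eta(w)+\frac\delta2\int_0^\eta t\int\langle\nabla w,\nabla q_t\rangle\,dt=\eta\,\pi_\eta(w)-\frac{\eta^2}2\pi(\langle\nabla w,\nabla P\rangle)+o(\eta^2).$$
Combining the last three displays,
$$\frac{\pi_\eta(h)-\pi(h)}\eta=\frac12\pi\big(\langle\nabla P,\nabla w-\nabla^2f\,\nabla P\rangle-\langle\Sigma,\nabla^2f\rangle_{\rm HS}\big)+o(1).$$
In the weak sense, $\nabla w-\nabla^2f\,\nabla P=\mathcal L\nabla f$. Integration by parts gives
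$$\pi(\langle\nabla P,\mathcal L\nabla f\rangle)=-\tfrac\delta2\,\pi(\langle\nabla^2P,\nabla^2f\rangle_{\rm HS}).$$
So the limit is $\mathcal B(h)$. As a uniform limit of continuous functionals, $\mathcal B$ is continuous.

Finally, take $f=\chi(x/R)|x|^2/2$, where $\chi\in C_c^\infty$ equals $1$ near the origin. Then $h=\mathcal Lf$ is Lipschitz and $f_h=f-\pi(f)$. As $R\to\infty$,
$$\mathcal B(h)\longrightarrow-\tfrac12\,\pi\big(\operatorname{tr}\Sigma+|\nabla P|^2\big)<0.$$
Hence $\mathcal B\ne0$. ∎
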